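\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}_0}

\title{Limits of Filtering in the Optimal Design of\\ Responsive Structures with Voids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density filters are the usual means of regularizing the design of structures made of responsive material, passive material and voids. We examine how much they regularize in the linearly elastic model of Akerson, Bourdin and Bhattacharya, with moduli independent of the stimulus. We first consider their 2D lifting actuator with a conical filter of small fixed radius $R$. Let $\delta$ be the sum of the void stiffness and the workpiece stiffness. As $\delta\to0$, we bound the optimal stroke above and below by multiples of $\delta^{-1/2+\exp(-c/R^2)}$, with a different constant $c$ in each bound. Thus the filter lowers the exponent $1/2$ of the classical energy bound, but only by an amount exponentially small in the number of filter cells. The lower bound comes from a cascade of toggles with hinges formed by the tails of the filter. We then give a counterexample, for the blocking load, to the existence theorem stated for this model. It applies to injective filters and a sufficiently stiff responsive material, with a suitable spontaneous strain and an allowance of responsive material proportional to the small void density. We also identify the relaxed volume constraint that restores existence.
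\end{abstract}

\section{Introduction}

Holes greatly enlarge what can be done with a responsive material, because they leave room for levers that turn a small spontaneous strain into a large motion. Cellular solids with two constituents can have unbounded thermal expansion~\cite{Lakes}, and such microstructures have been designed by topology optimization~\cite{ST}. The large motion is paid for in stiffness, a trade-off quantified by energy bounds~\cite{GT}. If arbitrarily fine features are allowed, mixtures of solid and void attain the energy bounds for a single load in great generality~\cite{MCE}.

In practice, fine features are excluded by combining a power-law (SIMP) interpolation~\cite{BS} with a density filter. This gives existence of minimum compliance designs, for one material~\cite{Bourdin} or several~\cite{RPV}, and convergence of finite element approximations~\cite{Bourdin,Papa}. For mechanisms the effect of a filter is less clear. Computed designs tend to form hinge-like joints~\cite{Sigmund97,RS}, and robust formulations have been developed because filtering alone does not remove them~\cite{WLS}. We know of no theorem that measures how much amplification survives a filter of given radius.

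Akerson, Bourdin and Bhattacharya~\cite{ABB} set up a filtered theory for responsive structures, with the work of actuation, the blocking load and the force on a workpiece as objectives. They make two assertions about structures with voids. One is that the optimal work of actuation degenerates as the void density $\rmin$ tends to zero; no rate is given. The other, their Theorem 6.1, is that optimal designs exist when $\rmin>0$. Later work~\cite{SBB} proves existence for a related problem with a perimeter penalty in place of the filter, and also keeps the void stiffness fixed.

Here we determine how far these two assertions can be taken. Let $\kappa\ge0$ be the stiffness of the workpiece, $p$ the SIMP exponent and $\delta=\kappa+\rmin^p$. The energy bound limits the stroke to $O(\delta^{-1/2})$ whatever the filter. For the planar lifting actuator with a conical filter of small radius $R$, we prove that the deficit from the exponent $1/2$ lies between $\exp(-c_2/R^2)$ and $\exp(-c_1/R^2)$. The case $\kappa=0$ is the work of actuation. We then show that the existence theorem with voids is false as stated. Its constraint on responsive material involves the product of two unfiltered densities and is not weakly closed. We exhibit data, with a small allowance of responsive material, for which every maximizing sequence for the blocking load oscillates ever more finely. The existence theorem of~\cite{ABB} without voids is unaffected.

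Section~\ref{sec:back} recalls the model. In Section~\ref{sec:work} we state the scaling law and prove the upper bound, and in Section~\ref{sec:toggle} we construct the designs that give the lower bound. Section~\ref{sec:block} treats the blocking load and can be read independently of these two. Section~\ref{sec:con} lists some questions that remain.

\section{Background: Responsive structures with voids}\label{sec:back}

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded connected Lipschitz domain of volume $V$. It is clamped on a part $\partial_u\Omega$ of its boundary of positive measure, and carries a traction $f\in L^2(\partial_f\Omega)$. We set
\[
\cU=\{w\in H^1(\Omega;\mathbb R^n): w=0\text{ on }\partial_u\Omega\},\qquad
\ell(w)=\int_{\partial_f\Omega}f\cdot w\,ds,
\]
and assume that $\ell\neq0$ on $\cU$. The filter kernel $F\ge0$ is Lipschitz, vanishes outside $B(0,R)$, has integral one and satisfies $F(0)>0$. Convolutions are taken over $\Omega$. The filtered field $\tilde\psi$ is either $F*\psi$, as in the theorems of~\cite{ABB}, or the renormalized average
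\[
\langle\psi\rangle=\frac{F*\psi}{F*1},
\]
as in its computations. Our results cover both choices.

A design is a pair of measurable functions $\rho:\Omega\to[\rmin,1]$ and $\phi:\Omega\to[0,1]$, where $\rmin>0$. The first separates solid from void, and the second responsive from passive material. The admissible set $\mathcal D$ consists of the designs with
\begin{equation}\label{eq:constraints}
\int_\Omega\rho\,dx\le\bar V_0,\qquad \int_\Omega\rho\phi\,dx\le\bar V_r .
\end{equation}
The moduli $\CC_s,\CC_r$ are positive definite and independent of the stimulus, and $\eps^*\in L^2(\Omega)$ is the spontaneous strain. For $p>1$, let $\CC_\phi=(1-\tilde\phi^p)\CC_s+\tilde\phi^p\CC_r$ and
\[
a(u,w)=\int_\Omega\tilde\rho^p\,\CC_\phi\eps(u)\cdot\eps(w)\,dx,\qquad
b(w)=\int_\Omega\tilde\rho^p\tilde\phi^p\,\CC_r\eps^*\cdot\eps(w)\,dx .
\]
The displacements $u,v\in\cU$ caused by the load alone and by the stimulus alone solve $a(u,\cdot)=\ell$ and $a(v,\cdot)=b$. The unstimulated and stimulated compliances are $\cC_0=\ell(u)$ and $\cC_1=\ell(u+v)$. The work of actuation, the stroke against a workpiece of stiffness $\kappa$, and the blocking load are
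\[
\cW=\cC_0-\cC_1=-\ell(v)=-b(u),\qquad
\cW_\kappa=\frac{\cW}{1+\kappa\cC_0},\qquad
\alpha=1-\frac{\cC_1}{\cC_0}.
\]
All three are to be maximized. The workpiece objective of~\cite{ABB} equals $1-\kappa\cW_\kappa$.

The Cauchy--Schwarz and Korn inequalities give
\begin{equation}\label{eq:energy}
|\cW|\le C\,\cC_0^{1/2},\qquad \cC_0\le C\rmin^{-p},
\end{equation}
and hence the energy bound $\cW_\kappa\le C\delta^{-1/2}$ with $\delta=\kappa+\rmin^p$.

We also use the uniform Korn inequality of Kondratiev and Oleinik (see \cite[Chapter I, \S2]{OSY}), combined with the Poincar\'e inequality along rays. If a bounded domain $U$ is star-shaped with respect to a ball $B\subset U$, then
\begin{equation}\label{eq:korn}
\norm{w}_{H^1(U)}\le C\big(\norm{\eps(w)}_{L^2(U)}+\norm{w}_{H^1(B)}\big),
\end{equation}
where $C$ depends only on the radius of $B$ and a bound for the diameter of $U$. Rigid motions are always infinitesimal ones.

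\section{Optimizing the work of actuation}\label{sec:work}

\subsection{Scaling law for the lifting actuator}

In this section and the next, $\Omega=(0,L)\times(0,H)$ is clamped on the wall $\{x_1=0\}$. The traction is vertical, acts on the edge $\{x_1=L\}$, and has a nonzero resultant. The strain $\eps^*$ is constant with $\eps^*_{11}\ne0$, and $F$ is a multiple of $(1-|x|/R)_+$. This is the lifting actuator of~\cite{ABB}, with the point load spread over a segment.

\begin{theorem}\label{thm:scaling}
There are $R_0,c_1,c_2>0$, depending only on $L,H,p,\CC_s,\CC_r$ and $\eps^*$, with the following property. Fix $R\le R_0$ and $\bar V_0,\bar V_r>0$. There is a constant $C_R$ such that, whenever $\kappa\ge0$, $\rmin>0$ and $\delta=\kappa+\rmin^p$ is sufficiently small,
\begin{equation}\label{eq:scaling}
C_R^{-1}\,\delta^{-\frac12+\exp(-c_1/R^2)}
\le\sup_{\mathcal D}\cW_\kappa\le
C_R\,\delta^{-\frac12+\exp(-c_2/R^2)} .
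\end{equation}
Moreover, for every $\rmin>0$ and every design,
\begin{equation}\label{eq:tradeoff}
|\cW|\le C_R\,\cC_0^{\frac12-\exp(-c_2/R^2)} .
\end{equation}
\end{theorem}

In the proofs we rescale lengths so that the filter radius is of order one. This multiplies $\cW$ and $\cC_0$ by factors depending only on $R$. After rescaling, $c$ and $C$ denote positive constants depending only on $p$, the moduli and $\eps^*$. Constants $C_R$, and the smallness threshold for $\delta$, may depend on all the fixed data, but not on $\kappa$, $\rmin$ or the design.

\subsection{Upper bound}

We will split the filtered density into $O(R^{-2})$ pieces, each of which moves almost rigidly. There are only finitely many contacts between pieces, so some range of densities contains the strength of no contact. The elastic energy must decay across this range, and the decay improves~\eqref{eq:energy}.

Take the filter radius as the unit of length. Partition $\Omega$ into rectangles $Q_1,\dots,Q_M$ with sides between $1/20$ and $1/10$, so that their diameters are less than $1/6$. Let $B_i$ be the disc of radius $1/40$ concentric with $Q_i$. For a given design, put
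\[
g_i(x)=\int_{Q_i}\min\{\tfrac12,(1-|x-y|)_+\}\,\rho(y)\,dy,\qquad G=\max_i g_i .
\]
Each $g_i$ is $1$-Lipschitz and at most $1$. At most $C$ of them are nonzero at any point, and $F*1\ge1/4$ if $R_0$ is small. Therefore
\begin{equation}\label{eq:G}
cG\le\tilde\rho\le CG\quad\text{in }\Omega .
\end{equation}
One lemma is needed, giving Korn and Hardy inequalities for a single piece that are uniform in the design. Integrands containing $g_i^{p-2}$ are set to zero where $g_i=0$.

\begin{lemma}\label{lem:atom}
For $u\in H^1(\Omega;\mathbb R^2)$ and each $i$, there is a rigid motion $r_i$ such that the following hold.
\begin{enumerate}
\item[(a)] If $0<t<\max g_i$ and $U=\{x\in\Omega:g_i>t\}$, then $\norm{u-r_i}_{H^1(U)}\le C\norm{\eps(u)}_{L^2(U)}$.
\item[(b)] For every continuous nondecreasing function $\omega\ge0$, with $C$ independent of $\omega$,
\[
\int_\Omega\omega(g_i)\,g_i^{p-2}|\nabla g_i|^2|u-r_i|^2\le C\int_\Omega\omega(g_i)\,g_i^p\,|\eps(u)|^2 .
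\]
\item[(c)] For every $t>0$, $\int_{\{g_i<t\}}g_i^{p-2}|\nabla g_i|^2\le Ct^{p-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a ray $x=z+\sigma e$ with $z\in Q_i$ and $|e|=1$, and let $y\in Q_i$. If $\sigma\le1/3$, then $|x-y|\le1/2$. If $\sigma\ge1/3$, then
\[
\partial_\sigma|x-y|\ge\frac{\sigma-1/6}{\sigma+1/6}\ge\frac13 .
\]
Thus $h(\sigma)=g_i(x)$ and $m(\sigma)=\int_{Q_i\cap B(x,1)}\rho$ are nonincreasing, and $g_i$ takes its maximum throughout $Q_i$. Differentiating under the integral gives $|\nabla g_i|\le m$, and we have
\begin{equation}\label{eq:ray}
\tfrac16m(0)\le h\le m=m(0)\quad(\sigma\le\tfrac23),\qquad
-h'\ge\tfrac13m\quad(\sigma\ge\tfrac23).
\end{equation}

Since $\Omega$ is convex, $U$ is star-shaped with respect to $B_i$, and its diameter is at most $3$. Choose $r_i$ with $\norm{u-r_i}_{H^1(B_i)}\le C\norm{\eps(u)}_{L^2(B_i)}$. Then (a) follows from~\eqref{eq:korn}. Integrating the square of (a) against the measure $d(\omega(t)t^p)$ yields
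\begin{equation}\label{eq:wkorn}
\int_\Omega\omega(g_i)g_i^p\big(|u-r_i|^2+|\nabla(u-r_i)|^2\big)\le C\int_\Omega\omega(g_i)g_i^p|\eps(u)|^2 .
\end{equation}

Now let $z$ be the center of $B_i$. We claim that
\begin{equation}\label{eq:Phi}
\Phi(\sigma):=\int_\sigma^\infty\omega(h)h^{p-2}m^2\le C\,\omega(h(\sigma))\,h(\sigma)^{p-1}m(\sigma).
\end{equation}
For $\sigma\ge2/3$, bound $\omega(h)m$ by its value at $\sigma$, bound the other factor $m$ by $-3h'$, and integrate. For $\sigma<2/3$, use this estimate at $2/3$ and the first part of~\eqref{eq:ray}. Taking $\omega=1$ in~\eqref{eq:Phi} and integrating over $e$ proves (c).

For (b), let $\psi(\sigma)=\chi(\sigma)(u-r_i)(z+\sigma e)$, where the fixed smooth cutoff $\chi$ is $0$ for $\sigma\le1/80$ and $1$ for $\sigma\ge1/40$. Integrate by parts along the portion of the ray in $\Omega$. The outer boundary term is nonpositive, so~\eqref{eq:Phi} gives
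\[
\int(-\Phi')|\psi|^2\le2\int\Phi|\psi||\psi'|
\le C\Big(\int(-\Phi')|\psi|^2\Big)^{1/2}\Big(\int\omega(h)h^p|\psi'|^2\Big)^{1/2}.
\]
Hence $\int(-\Phi')|\psi|^2\le C\int\omega(h)h^p|\psi'|^2$. We integrate over $e$ and apply~\eqref{eq:wkorn}. This proves (b), because $\nabla g_i=0$ on $B_i$ and the polar Jacobian lies between $1/80$ and $2$ on the supports of the integrands.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:scaling}]
By~\eqref{eq:energy}, it suffices to prove~\eqref{eq:tradeoff} when $\cC_0$ exceeds a large constant $C_R$. Let $u$ be the displacement under the load, let $r_i$ be given by Lemma~\ref{lem:atom}, and put $r_0=0$.

\emph{Step 1: a gap in the contact strengths.} For $1\le i<j\le M$ let $o_{ij}=\max_{\bar\Omega}\min\{g_i,g_j\}$, and for $1\le j\le M$ let $o_{0j}$ be the maximum of $g_j$ on the wall. At most $P$ of these numbers are nonzero, where the integer $P\le CM$ does not depend on the design. Let $A=(2p+4)/(p-1)>2$. The $P+1$ intervals $(s^A,s]$ with
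\[
s=\cC_0^{-A^{-l}/p},\qquad l=2,\dots,P+2,
\]
are disjoint, so one of them contains no $o_{ij}$. Fix this $s$, and set $s_1=s^{A-1}$ and $\tau=s^A$. Then
\begin{equation}\label{eq:s}
s\le\cC_0^{-A^{-P-2}/p},\qquad \tau^{-p}\le\cC_0^{1/2},\qquad s_1^{p-1}=s^{p+5}.
\end{equation}
In particular, we may assume that $s$ is as small as we like in terms of the fixed data, and that $s_1\le s/2$. For $\gamma\in(0,1]$ to be chosen, define
\[
\omega(t)=\min\{1,t/s_1\}^\gamma,\qquad J=\int_\Omega\omega(G)\,G^p|\eps(u)|^2 .
\]

\emph{Step 2: clusters.} Join the indices $i<j$ in $\{0,\dots,M\}$ when $o_{ij}>s$, and call the components of this graph clusters.

Suppose that $i,j\ge1$ are joined. Then $g_i,g_j>s/2$ on a quarter disc $D\subset\Omega$ of radius $s/2$. By Lemma~\ref{lem:atom}(a), the squared $H^1(D)$ norms of $u-r_i$ and $u-r_j$ are at most $Cs^{-p}J$. Every rigid motion satisfies $\sup_\Omega|r|^2\le C_Rs^{-4}\norm{r}^2_{L^2(D)}$. Therefore
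\begin{equation}\label{eq:close}
\sup_\Omega|r_i-r_j|^2\le C_R\,s^{-p-4}J .
\end{equation}
If $i=0$, take a quarter disc $D\subset\{g_j>s/2\}$ with one side $\Sigma$ on the wall. Since $u=0$ on $\Sigma$, the trace inequality gives $\norm{r_j}^2_{L^2(\Sigma)}\le Cs^{-1}\norm{u-r_j}^2_{H^1(D)}$. Also $\sup_\Omega|r_j|^2\le C_Rs^{-3}\norm{r_j}^2_{L^2(\Sigma)}$, so~\eqref{eq:close} holds again. Summing along paths extends~\eqref{eq:close} to any two indices of one cluster.

Select one index from each cluster, selecting $0$ from the cluster that contains it. Let $\hat r_i$ be the rigid motion of the index selected from the cluster of $i$. On $\{G>\tau\}$ define $r(x)=\hat r_i(x)$, where $i$ is any index with $g_i(x)>\tau$. If $i<j$ both qualify, then $o_{ij}>\tau$, and so $o_{ij}>s$ by Step 1. Thus $r$ is well defined and locally rigid. For the same reason, $r=0$ near points of the wall where $G>\tau$.

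\emph{Step 3: a weighted energy estimate.} In the manner of Agmon~\cite{Agmon}, we test the equilibrium equation with
\[
w=(\omega(G)-s^\gamma)_+\,(u-r).
\]
The first factor is Lipschitz and vanishes where $G\le\tau$, so $w\in\cU$. We have $\eps(w)=(\omega(G)-s^\gamma)_+\eps(u)+Z$, where $Z=0$ a.e.\ outside $\{\tau<G<s_1\}$ and
\[
|Z|\le\gamma\,\omega(G)\,G^{-1}|\nabla G|\,|u-r| .
\]
On $\{G=g_i>\tau\}$ we have $\nabla G=\nabla g_i$ a.e., and $|u-r|\le|u-r_i|+|r_i-\hat r_i|$. Apply Lemma~\ref{lem:atom}(b) to the first term, apply Lemma~\ref{lem:atom}(c) and~\eqref{eq:close} to the second, and sum over $i$. The supports of the $g_i$ have bounded overlap, so
\begin{equation}\label{eq:Z}
\int_\Omega\frac{G^p}{\omega(G)}|Z|^2\le\gamma^2\big(C+C_Rs^{-p-4}s_1^{p-1}\big)J=\gamma^2(C+C_Rs)J\le C\gamma^2J .
\end{equation}
By~\eqref{eq:G}, \eqref{eq:Z} and $a(u,u)=\cC_0$,
\[
a(u,w)\ge cJ-s^\gamma\cC_0-C\gamma J .
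\]
We fix $\gamma$ so that $C\gamma\le c/2$. This choice does not depend on $R$. Since $w$ vanishes where $G\le\tau$ and $\omega\le1$, the trace and Korn inequalities on $\Omega$ and~\eqref{eq:Z} give
\[
\ell(w)\le C_R\norm{\eps(w)}_{L^2(\Omega)}\le C_R\,\tau^{-p/2}J^{1/2}.
\]
As $a(u,w)=\ell(w)$, we conclude that $J\le Cs^\gamma\cC_0+C_R\tau^{-p}$.

\emph{Step 4: conclusion.} We have $G^p\le\omega(G)$, so $|\cW|=|b(u)|\le C_RJ^{1/2}$. By~\eqref{eq:s},
\[
|\cW|\le C_R\,\cC_0^{1/2-\lambda},\qquad \lambda=\frac{\gamma}{2p}A^{-P-2}<\frac14 .
\]
In the original units $P\le CLH/R^2$. Hence $\lambda\ge\exp(-c_2/R^2)$ for a suitable $c_2$, which proves~\eqref{eq:tradeoff}. Finally,
\[
\cW_\kappa\le C_R\frac{\cC_0^{1/2-\lambda}}{1+\kappa\cC_0}\le C_R\big(\kappa+\cC_0^{-1}\big)^{-1/2+\lambda}\le C_R\,\delta^{-1/2+\lambda}
\]
by~\eqref{eq:energy}. This gives the upper bound in~\eqref{eq:scaling}.
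\end{proof}

\section{Example: A cascade of toggles}\label{sec:toggle}

A toggle consists of two nearly aligned bars, and converts a small axial displacement into a large transverse one. Compound toggles are classical machine elements. We fit $N\sim R^{-2}$ of them in series into $\Omega$, grading their hinges so that each stage is soft enough to be driven by the previous one. Replacing a high-contrast continuum by a network of its narrow contacts is familiar from conduction problems~\cite{BP}; we prove the elastic estimates that we need.

In this section lengths are scaled so that the filter radius is $1/2$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with $R$ fixed, uniformly in $\rmin^p\le\delta$.

\subsection{The design}

\emph{The path.} Take the largest integers $k,m$ for which $I_1=2k+2$ and $I_2=4m+3$ satisfy $8(I_1+1)\le L-4$ and $8(I_2+1)\le H$. The nodes are the points $(4,4)+8(i,j)$ with $0\le i\le I_1$ and $0\le j\le I_2$. The cells are the squares of side $8$ centered at the nodes. Starting from the bottom right node, follow the lattice path
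\[
\leftarrow^{I_1}\ \uparrow\ (\mathsf A\mathsf B)^m\mathsf A,\qquad
\mathsf A=(\rightarrow\uparrow\rightarrow\downarrow)^k\rightarrow\uparrow\rightarrow\uparrow,\qquad
\mathsf B=(\leftarrow\uparrow\leftarrow\downarrow)^k\leftarrow\uparrow\leftarrow\uparrow .
\]
This path is self-avoiding. It runs along the bottom row for a length $\Lambda=8I_1$, then turns at every node, and ends at the top right node. Let $X_0,\dots,X_N$ be its start, its corners and its end. Thus $X_0=(4+\Lambda,4)$, $X_1=(4,4)$ and $N=2+(2m+1)(4k+4)$.

Let $d_j$ be the unit vector from $X_{j-1}$ to $X_j$, and set $d_{N+1}=e_1$. Then $d_j\perp d_{j+1}$ for $1\le j\le N$. The \emph{arm} is the horizontal segment from $X_N$ to the loaded edge.

Call a side of a cell \emph{retained} if neither the path nor the arm crosses it. The crossed sides contain no cycle of the dual graph, so the retained sides form a connected set, which meets the wall. The points $X_0+4e_1$ and $X_j+4d_j$, $1\le j\le N$, are midpoints of retained sides.

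\emph{The parameters.} Let $q=5p/2$ and $\nu=1+1/(6p)$, and define
\[
E=\delta^{1/(1+\nu^N)},\qquad s_j=E^{\nu^j},\qquad t_j=s_{j-1}^{1/q},\qquad
\theta_j^2=\frac{s_j}{s_{j-1}},\qquad\Theta_j=\theta_1\cdots\theta_j,
\]
with $\Theta_0=1$. We take $\theta_j>0$ for $j<N$ and choose the sign of $\theta_N$ later. The numbers $E,t_j,\theta_j$ tend to zero. Since $\Theta_j^2=s_j/E$, $s_N=\delta/E$ and $\nu<1+1/(2q)$,
\begin{equation}\label{eq:param}
\Theta_{j-1}^2\,t_j^{1/2-q}=o(E^{-1}),\qquad
\Theta_j^{-2}\,t_j^{q+1/2}=o(E),\qquad
\Theta_N^{-2}\,\delta=E^2 .
\end{equation}
Let $d_j'$ be the unit vector along $d_j-\theta_jd_{j+1}$.

\emph{The bodies.} Each body is specified by a finite set of centers.
\begin{itemize}
\item The \emph{frame} consists of the integer points on the retained sides and on the wall, the corner $(0,H)$, the points $X_0+ie_1$ for $i=0,1,2,3$, and the points $X_j+3d_j$ and $X_j+(2-t_j)d_j'$ for $1\le j\le N$.
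\item \emph{Link} $j$, $1\le j\le N$, consists of $X_{j-1}+(2-t_j)d_j$, of $X_j-(2-t_j)d_j$, and of the integer points of $[X_{j-1},X_j]$ at distance at least $3$ from both ends.
\item \emph{Lever} $j$, $1\le j\le N$, consists of $X_j$. Lever $N$ also contains the integer points of the arm, the points of integer height on the loaded edge, and $(L,H)$.
\end{itemize}
The centers of link $1$ at distance at least $4$ from both $X_0$ and $X_1$ are \emph{soft}. All other centers are \emph{stiff}.

Let $\beta=\min\{1,\bar V_0/V\}$. Put $\rho=\beta$ on the discs of radius $1/2$ about the stiff centers, $\rho=E^{1/p}$ on those about the soft centers, and $\rho=\rmin$ elsewhere. Let $\phi$ be the characteristic function of $(9,\Lambda-1)\times(5/2,11/2)$. For small $\delta$ we have $\rmin\le E^{1/p}\le\beta$ and $\int\rho\phi\le E^{1/p}V\le\bar V_r$, so the design is admissible.

\emph{The hinges.} Call $B(z,1)$ the \emph{halo} of the center $z$. Outside the halos, $\tilde\rho\le\rmin$. If $B(z,1)\subset\Omega$, then
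\begin{equation}\label{eq:halo}
c\,(1-|x-z|)_+^{5/2}\le(F*1_{B(z,1/2)})(x)\le C\,(1-|x-z|)_+^{5/2}.
\end{equation}
Indeed, if $d=1-|x-z|>0$, the integral is over a lens of area comparable to $d^{3/2}$. The kernel is at most $Cd$ on the lens and at least $cd$ on a fixed fraction of it.

For each $j$ there are three pairs of centers of different bodies at distance $2-t_j$: one at each end of link $j$, and one joining lever $j$ to the frame. We call their midpoints the \emph{hinges} of stage $j$. The last of them is the \emph{pivot} $P_j=X_j+(1-t_j/2)d_j'$. Apart from these pairs, centers of different bodies are at least $\sqrt5-o(1)$ apart, so their halos are disjoint. A hinge is at least $\sqrt2-o(1)$ from every third center, so the disc of radius $1/3$ about it meets only two halos.

\subsection{Lower bound}

The proof rests on three lemmas. The first shows that a hinge resists translation far more than rotation. The second bounds the compliance of the design, and the third exhibits a large motion of small energy.

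\begin{lemma}\label{lem:hinge}
Let $P$ be a hinge between centers $z,z'$ at distance $2-t$, and let $r,r'$ be rigid motions.
\begin{enumerate}
\item[(a)] Suppose that $w\in\cU$ satisfies $a(w,w)=1$ and
\[
\norm{w-r}_{H^1(B(z,3/4))}+\norm{w-r'}_{H^1(B(z',3/4))}=O(1).
\]
Then $|r(P)-r'(P)|^2=O(t^{1/2-q})$.
\item[(b)] There is a Lipschitz function $\zeta:B(P,1/3)\to[0,1]$ which, outside $B(P,1/8)$, has Lipschitz constant $O(1)$ and equals $0$ on $B(z,1)$ and $1$ on $B(z',1)$. If $r(P)=r'(P)$, then
\[
\int_{B(P,1/3)}\tilde\rho^p\,\big|\eps\big((1-\zeta)r+\zeta r'\big)\big|^2\le C\,|\nabla(r-r')|^2\,(t^{q+1/2}+\delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Use orthonormal coordinates $(x,y)$ with $P=0$ and $z'=-z=(1-t/2,0)$.

(a) Let $d=1-|\cdot-z|$ be the depth in $B(z,1)$. By~\eqref{eq:halo}, $\int_{B(z,1)}d^q|\eps(w)|^2=O(1)$. Apply the square of~\eqref{eq:korn} to $w-r$ on $B(z,\sigma)$ with $B=B(z,3/4)$, and integrate against $(1-\sigma)^{q-1}d\sigma$ over $(3/4,1)$. This gives $\int_{B(z,1)}d^q|\nabla(w-r)|^2=O(1)$.

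Now integrate along radii from $\partial B(z,3/4)$ and use the Cauchy--Schwarz inequality. The integral of $|w-r|^2$ over the circle of depth $d<1/4$ is then $O(d^{1-q})$. Hence its integral over the annulus $t/4<d<t$ is $O(t^{2-q})$. The same holds for $z'$ and $r'$.

For small $t$, the rectangle $\{|x|<t/8,\ |y|<\sqrt t/4\}$ lies in both annuli. Its area is $t^{3/2}/8$, and the mean of $r-r'$ over it is $r(P)-r'(P)$. This proves (a).

(b) Let $\zeta$ be the truncation to $[0,1]$ of $\frac12+2x/(t+y^2)$. Its gradient is supported in the layer $|x|\le(t+y^2)/4$, where $|\nabla\zeta|\le C/(t+y^2)$. The halo of $z'$ lies in $\{x>(y^2-t)/2\}$, and the halo of $z$ in the mirror image. Thus the layer meets these halos only where $y^2<3t$, and there the depth is at most $3t/2$. The assertions outside $B(P,1/8)$ follow.

The strain in question is the symmetric part of $\nabla\zeta\otimes(r'-r)$. In the layer, $|r'-r|^2\le C|\nabla(r-r')|^2(t+y^2)$. Hence, for each $y$, the integral of the squared strain across the layer is at most $C|\nabla(r-r')|^2$. By~\eqref{eq:halo}, in the layer $\tilde\rho^p\le C(t^q+\delta)$ if $y^2<3t$, and $\tilde\rho^p\le\delta$ otherwise. Integration in $y$ finishes the proof.
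\end{proof}

Let $\Gamma$ be the value of $\ell$ on the rotation about $P_N$ whose $e_1$-component at $X_N$ is $1$. Since $P_N\to X_N+e_2$,
\[
\Gamma\to(L-X_N\cdot e_1)\int_{\partial_f\Omega}f\cdot e_2\,ds\ne0 ,
\]
whichever sign $\theta_N$ has.

\begin{lemma}\label{lem:compliance}
We have $\cC_0^{1/2}\le|\Gamma/\Theta_N|\,\big(C\Lambda^{1/2}+o(1)\big)E^{-1/2}$, with $C$ independent of $R$.
\end{lemma}

\begin{proof}
It suffices to bound $\ell(w)$ for $w\in\cU$ with $a(w,w)=1$. For each stiff center $z$, the density $\tilde\rho$ is bounded below on $B(z,3/4)\cap\Omega$, uniformly in $\delta$. By Korn's inequality, $w$ is within $O(1)$ of a rigid motion in the $H^1$ norm on this set. Neighboring centers of a body are at most $1+o(1)$ apart, so their sets overlap in a disc of fixed size. Hence a single rigid motion serves for each body, except that link $1$ has one for each of its two stiff ends. The frame is clamped, so we may take its rigid motion to be zero.

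Let $y_j$ be the value at $X_j$ of the rigid motion of lever $j$, and set $\iota_j=t_j^{1/4-q/2}$. The component of a rigid motion along a line is constant on that line. Lemma~\ref{lem:hinge}(a), applied at the pivot $P_j$ and at the two ends of link $j$, therefore gives
\begin{equation}\label{eq:rec}
y_j\cdot d_j-\theta_j\,y_j\cdot d_{j+1}=O(\iota_j)\quad(j\ge1),\qquad
(y_j-y_{j-1})\cdot d_j=O(\iota_j)\quad(j\ge2).
\end{equation}
For link $1$, note that $\tilde\rho^p\ge cE$ on the strip $(7,\Lambda+1)\times(7/2,9/2)$. The means of $w\cdot e_1$ over its two short sides differ by at most $\int|\eps_{11}(w)|\le C(\Lambda/E)^{1/2}$, the integral being over the strip. These sides are centered at stiff centers of link $1$. The trace inequality and Lemma~\ref{lem:hinge}(a) at the two ends of the link give
\[
|y_1\cdot d_1|\le C(\Lambda/E)^{1/2}+O(\iota_1).
\]
Multiply~\eqref{eq:rec} by $\Theta_{j-1}$ and telescope. Since $\Theta_{j-1}\iota_j=o(E^{-1/2})$ by~\eqref{eq:param},
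\[
|\Theta_N\,y_N\cdot e_1|\le\big(C\Lambda^{1/2}+o(1)\big)E^{-1/2}.
\]
On the loaded edge, $w$ is within $O(1)$ in $L^2$ of the rigid motion of lever $N$, whose value at $P_N$ is $O(\iota_N)$. Thus $\ell(w)=\Gamma\,y_N\cdot e_1+O(\iota_N)$, and the lemma follows.
\end{proof}

Let $\eta=\tilde\phi^p\,\CC_\phi^{-1}\CC_r\eps^*$. The actuated displacement $v$ minimizes over $\cU$ the misfit energy
\[
\mathcal M(w)=\int_\Omega\tilde\rho^p\,\CC_\phi(\eps(w)-\eta)\cdot(\eps(w)-\eta)\,dx .
\]

\begin{lemma}\label{lem:motion}
There is a number $\xi$, independent of $\delta$, with $|\xi-\eps_{11}^*\Lambda|\le C$, and a field $\hat v\in\cU$, such that
\[
\ell(\hat v)=\Gamma\xi/\Theta_N,\qquad \mathcal M(\hat v)\le(C+o(1))E .
\]
Here $C$ is independent of $R$.
\end{lemma}

\begin{proof}
The field $\eta$ vanishes on all stiff halos and near all hinges. For $|x_2-4|\le1$ it is a function $\eta^0(x_1)$ with Lipschitz constant $C$. This function equals $\eps^*$ on $[\frac{19}2,\Lambda-\frac32]$ and vanishes outside $[\frac{17}2,\Lambda-\frac12]$. Put $\xi=\int\eta^0_{11}\,dx_1$ and
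\[
U(x)=\Big(-\int_{x_1}^\infty\eta^0_{11},\ \ (x_2-4)\,\eta^0_{22}(x_1)-2\int_{x_1}^\infty\eta^0_{12}\Big).
\]
On the halos of link $1$, the difference $\eps(U)-\eta$ is bounded by $C$, and it vanishes unless $x_1$ lies in one of two intervals of length one. Near the hinge next to $X_0$ we have $U=0$. Near the hinge next to $X_1$, the field $U$ is constant and $U\cdot d_1=\xi$.

Define $y_j$ by $y_j\cdot d_j=\xi/\Theta_{j-1}$ and $y_j\cdot d_{j+1}=\xi/\Theta_j$. Then $y_j\cdot d_j'=0$, so some rotation about $P_j$ has the value $y_j$ at $X_j$. Assign this rotation to lever $j$, and assign zero to the frame.

For $j\ge2$ we have $y_{j-1}\cdot d_j=y_j\cdot d_j$. Hence there is a rigid motion of link $j$ that agrees with the neighboring levers at both of its hinges. To link $1$ assign $U$ plus a rotation about its hinge next to $X_0$. Since $y_1\cdot d_1=\xi$, this rotation can be chosen to give agreement with lever $1$ at the other hinge. All the motions that meet at a hinge of stage $j$ have gradient $O(|\Theta_j|^{-1})$.

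Define $\hat v$ in each disc $B(P,1/3)$ about a hinge by the interpolation of Lemma~\ref{lem:hinge}(b). On the rest of the halos, let it be the assigned motion. Once the discs $B(P,1/8)$ are removed, halos of different bodies are a fixed distance apart, and the field defined so far has Lipschitz constant $O(|\Theta_N|^{-1})$. We extend it to the remainder of $\Omega$ with a Lipschitz constant of the same order.

The halos of the frame cover the wall, and those of lever $N$ cover the loaded edge. Therefore $\hat v\in\cU$ and $\ell(\hat v)=\Gamma\xi/\Theta_N$. The only contributions to $\mathcal M$ come from the two transition zones of link $1$, where $\tilde\rho^p\le E$, from the hinges, and from the complement of the halos. Thus
\[
\mathcal M(\hat v)\le CE+\sum_{j=1}^NO\big(\Theta_j^{-2}t_j^{q+1/2}\big)+O\big(\Theta_N^{-2}\delta\big),
\]
and we conclude by~\eqref{eq:param}.
\end{proof}

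\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:scaling}]
We have $a(v-\hat v,v-\hat v)=\mathcal M(\hat v)-\mathcal M(v)\le\mathcal M(\hat v)$. Lemmas~\ref{lem:compliance} and~\ref{lem:motion} then give
\[
\Big|\cW+\frac{\Gamma\xi}{\Theta_N}\Big|=|\ell(v-\hat v)|\le\cC_0^{1/2}\mathcal M(\hat v)^{1/2}
\le\Big|\frac{\Gamma}{\Theta_N}\Big|\big(C\Lambda^{1/2}+o(1)\big).
\]
The length $\Lambda$ tends to infinity as $R\to0$, and $\eps^*_{11}\ne0$. We can therefore fix $R_0$ so that $|\xi|\ge C\Lambda^{1/2}+2$ for $R\le R_0$. Choose the sign of $\theta_N$ so that $\Gamma\xi/\Theta_N<0$. For small $\delta$,
\[
\cW\ge|\Gamma/\Theta_N|=|\Gamma|\,E\,\delta^{-1/2}\ge|\Gamma|\,\delta^{-1/2+\nu^{-N}}.
\]
Lemma~\ref{lem:compliance} and~\eqref{eq:param} also give $\kappa\cC_0\le\delta\,\cC_0=O(E)$, so $\cW_\kappa\ge\cW/2$ for small $\delta$. In the original units $N\ge cLH/R^2$ if $R_0$ is small. Hence $\nu^{-N}\le\exp(-c_1/R^2)$ for a suitable $c_1$.
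\end{proof}

\section{Optimizing the blocking load}\label{sec:block}

\subsection{Nonexistence of solutions}

We return to the general domain, load and kernel of Section~\ref{sec:back}. Call the filter \emph{injective} if $\psi=0$ is the only $\psi\in L^\infty(\Omega)$ with $F*\psi=0$ in $\Omega$. This holds when the Fourier transform of $F$ is positive a.e., since then $\int_\Omega\psi\,(F*\psi)>0$ for $\psi\ne0$. One example is the product of hat functions $\prod_i(1-|x_i|/h)_+$, normalized, for any $h>0$. We write $w_0>0$ for the minimum of $\tilde 1$ on $\bar\Omega$. For the renormalized filter, $w_0=1$.

\begin{theorem}\label{thm:nonex}
Let the filter be injective, let $\CC_s$ be isotropic, and let $\CC_r=K\CC_s$, where
\begin{equation}\label{eq:K}
1+(K-1)(w_0/2)^p>\max\{1,2^{p-2}\}.
\end{equation}
For sufficiently small $\rmin>0$, set
\[
\bar\phi=\frac1{2(1-\rmin)},\qquad\bar V_0=\frac V2,\qquad\bar V_r=\rmin\,\bar\phi\,V .
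\]
Then there is a spontaneous strain $\eps^*\in L^2(\Omega)$ for which $\sup_{\mathcal D}\alpha=1$ and the supremum is not attained. Every maximizing sequence satisfies
\begin{equation}\label{eq:osc}
\phi_j\overset{*}{\rightharpoonup}\bar\phi\ \text{ in }L^\infty(\Omega),\qquad\int_\Omega\phi_j(1-\phi_j)\,dx\to0 .
\end{equation}
\end{theorem}

For fixed $\rmin$, the pair $(\cC_0,\cC_1)$ stays in a compact subset of $(0,\infty)\times\mathbb R$. There the objective $\cC_1/\cC_0$ agrees with a bounded continuous function on $\mathbb R^2$. So Theorem~\ref{thm:nonex} is a counterexample to \cite[Theorem 6.1]{ABB}.

The reason is that labeling the void as responsive costs almost nothing in~\eqref{eq:constraints}, while the filter transfers the label to the adjacent solid. The proof uses two lemmas. The first identifies the relaxed problem for arbitrary data, using McCormick's convex envelope of a product~\cite{McCormick}. The second is an elementary inequality, proved in Appendix~\ref{ap:ineq}. We write $z=z_+-z_-$ for the decomposition into positive and negative parts.

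\begin{lemma}\label{lem:relax}
Let $\mathcal D^*$ be the set of designs with
\[
\int_\Omega\rho\,dx\le\bar V_0,\qquad\int_\Omega\max\{\rmin\phi,\ \rho+\phi-1\}\,dx\le\bar V_r .
\]
Then $\mathcal D^*$ is the weak-$*$ closure of $\mathcal D$. If $\mathcal D\ne\emptyset$, every continuous function of $(\cC_0,\cC_1)$ attains its minimum on $\mathcal D^*$, and this minimum equals its infimum on $\mathcal D$.
\end{lemma}

\begin{proof}
The function $\mu(\rho,\phi)=\max\{\rmin\phi,\rho+\phi-1\}$ is convex. It is at most $\rho\phi$, because $(\rho-\rmin)\phi\ge0$ and $(1-\rho)(1-\phi)\ge0$. So $\mathcal D^*$ is weak-$*$ compact and contains $\mathcal D$.

The diagonal from $(1,0)$ to $(\rmin,1)$ cuts $[\rmin,1]\times[0,1]$ into two triangles. On each, $\mu$ is affine and equals $\rho\phi$ at the vertices. Given a design in $\mathcal D^*$, partition $\Omega$ into sets of small diameter. On each set, replace the design by one with the same mean, taking as values the vertices of a triangle that contains this mean. This preserves $\int\rho$. By Jensen's inequality, the new value of $\int\rho\phi$ is at most the old value of $\int\mu$. The new designs lie in $\mathcal D$ and converge weak-$*$ to the given one as the partition is refined.

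Finally, weak-$*$ convergence of designs implies uniform convergence of the filtered fields, by the Arzel\`a--Ascoli theorem. Hence the forms $a,b$ and the compliances converge.
\end{proof}

\begin{lemma}\label{lem:ineq}
Let $0<\vartheta_0\max\{1,2^{p-2}\}<1$ and
\[
\Psi(\xi,\zeta)=\xi^p\Big[\zeta^p+\frac{\vartheta_0}4(1-\zeta^p)^2\Big].
\]
There are $c_*>0$ and $C_*\ge1/4$, depending only on $p$ and $\vartheta_0$, such that for $\xi,\zeta\in[0,2]$,
\[
\Psi(\xi,\zeta)\le1-c_*(\zeta-1)^2+C_*(\xi+\zeta-2)_+-\tfrac14(\xi+\zeta-2)_- .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nonex}]
\emph{Step 1: the data.} For a design, put $k=\tilde\rho^p(1+(K-1)\tilde\phi^p)$ and $\tau=K\tilde\rho^p\tilde\phi^p$. Then $a$ has modulus $k\CC_s$, and $b(w)=\int\tau\,\CC_s\eps^*\cdot\eps(w)$. Bars denote quantities belonging to the uniform design $(\rho,\phi)=(1/2,\bar\phi)$. Its displacement $\bar u$ under the load does not depend on $\eps^*$. Define
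\[
\eps^*=-(\bar k/\bar\tau)\,\eps(\bar u),\qquad e=\bar k\,\CC_s\eps(\bar u)\cdot\eps(\bar u).
\]
Then $\bar v=-\bar u$, so $\bar\alpha=1$. The uniform design lies in $\mathcal D^*$, since $\frac12+\bar\phi-1=\rmin\bar\phi$. By Lemma~\ref{lem:relax}, $\sup_{\mathcal D}\alpha\ge1$.

The density $e$ does not vanish a.e.\ on any ball in $\Omega$. To see this, recall that a solution of the isotropic Lam\'e system with Lipschitz, uniformly elliptic moduli that vanishes on a ball vanishes on the whole connected domain~\cite{LNUW}. The coefficient $\bar k$ is Lipschitz and positive. If $e=0$ on a ball, then $\bar u$ is rigid there, hence rigid on $\Omega$, contradicting $\ell\ne0$. Since $F(0)>0$, the continuous function
\[
\Pi(y)=\int_\Omega\frac{F(x-y)}{(F*1)(x)}\,e(x)\,dx
\]
is therefore positive on $\bar\Omega$. The definitions of $e$ and $\Pi$, and this argument, also make sense for $\rmin=0$. Moreover, $\Pi$ depends continuously on $\rmin\in[0,1/4]$ in the uniform norm.

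Let $1/\vartheta_0$ be the left side of~\eqref{eq:K}, and let $c_*,C_*$ be given by Lemma~\ref{lem:ineq}. We take $\rmin\le1/4$ so small that
\begin{equation}\label{eq:small}
8C_*\,\rmin\max\Pi\le\min\Pi .
\end{equation}

\emph{Step 2: the constraints.} For a design in $\mathcal D$, let
\[
z=\rho+(1-\rmin)\phi-1,\qquad\Delta=(\rho-\rmin)\phi-z_+ .
\]
Then $\Delta=\rho\phi-\mu(\rho,\phi)\ge0$, and
\[
(1-\rmin)\rho\phi+\rmin\rho=\rmin+(1-\rmin)\Delta+z_+-\rmin z_- .
\]
Since $(1-\rmin)\bar V_r+\rmin\bar V_0=\rmin V$, integration gives
\begin{equation}\label{eq:budget}
\int_\Omega z_++(1-\rmin)\int_\Omega\Delta\le\rmin\int_\Omega z_- .
\end{equation}

\emph{Step 3: a lower bound for $\cC_1$.} Let $\xi=2\langle\rho\rangle$ and $\zeta=\langle\phi\rangle/\bar\phi$. Both take values in $[0,2]$, and $\xi+\zeta-2=2\langle z\rangle$. For either choice of filter,
\[
T:=\tau/\bar\tau=\xi^p\zeta^p,\qquad S:=k/\bar k=\xi^p\big(\vartheta+(1-\vartheta)\zeta^p\big),
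\]
where $\vartheta=\big(1+(K-1)(\bar\phi\,\tilde1)^p\big)^{-1}\le\vartheta_0<1$. Using $a(u,\bar u)=\ell(\bar u)=\int e$ and completing the square, we find
\begin{align*}
-\cC_1&=-a(u,u)-b(u)+a(u,\bar u)-\ell(\bar u)\\
&=\int_\Omega\bar k\,\big[(T+S)\,\CC_s\eps(\bar u)\cdot\eps(u)-S\,\CC_s\eps(u)\cdot\eps(u)\big]-\int_\Omega e\\
&\le\int_\Omega e\,\Big[\frac{(T+S)^2}{4S}-1\Big].
\end{align*}
Now $S-T=\vartheta\xi^p(1-\zeta^p)$ and $S\ge\vartheta\xi^p$, so
\[
\frac{(T+S)^2}{4S}=T+\frac{(S-T)^2}{4S}\le\Psi(\xi,\zeta).
\]
The function $t\mapsto C_*t_+-t_-/4$ is convex and positively homogeneous. We apply Lemma~\ref{lem:ineq}, Jensen's inequality for $\langle\cdot\rangle$ and Fubini's theorem, and then~\eqref{eq:budget} and~\eqref{eq:small}:
\begin{equation}\label{eq:stab}
\begin{aligned}
\cC_1&\ge c_*\int_\Omega e\,(\zeta-1)^2+\int_\Omega\Pi\,\big(\tfrac12z_--2C_*z_+\big)\\
&\ge c_*\int_\Omega e\,(\zeta-1)^2+\tfrac14\min\Pi\int_\Omega z_- .
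\end{aligned}
\end{equation}
In particular $\cC_1\ge0$, so $\alpha\le1$ on $\mathcal D$.

\emph{Step 4: maximizing sequences.} If $\alpha\to1$ along a sequence in $\mathcal D$, then $\cC_1\to0$, since $\cC_0$ is bounded. By~\eqref{eq:stab} and~\eqref{eq:budget}, $z$ and $\Delta$ tend to zero in $L^1$. The identity
\[
(1-\rmin)\,\phi(1-\phi)=\Delta+z_+-z\phi
\]
gives the second limit in~\eqref{eq:osc}.

Let $\phi_\infty$ be a weak-$*$ limit point of $\phi_j$. By~\eqref{eq:stab}, $\int e\,(\langle\phi_\infty\rangle-\bar\phi)^2=0$. The function $\langle\phi_\infty\rangle$ is continuous and $e$ vanishes on no ball, so $F*(\phi_\infty-\bar\phi)=0$ in $\Omega$. Injectivity gives $\phi_\infty=\bar\phi$, which proves~\eqref{eq:osc}. Since $0<\bar\phi<1$, no constant sequence satisfies~\eqref{eq:osc}. Hence there is no maximizer.
\end{proof}

\subsection{Example: Axial actuator}

Let $\Omega$ be a rectangular bar clamped at $x_1=0$, with a uniform normal traction on the opposite end and Poisson ratio zero. Use the renormalized product-of-hats filter, of any width. Then $\bar k$ and $\bar\tau$ are constant and $\bar u$ is a multiple of $x_1e_1$. Thus the spontaneous strain in Theorem~\ref{thm:nonex} is a constant multiple of $e_1\otimes e_1$. For the customary exponent $p=3$, condition~\eqref{eq:K} reads $K>9$. This includes the stiffness ratio $10$ used in~\cite{ABB}.

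A solid bar of responsive material has blocking load $K/\bar\tau=(2/\bar\phi)^p\le4^p$. The model therefore credits fine stripes of passive solid and ``responsive void'' with at least the fraction $4^{-p}$ of this value in the limit, although $\bar V_r\to0$ with $\rmin$.

\begin{remark}
Injectivity enters only in the last paragraph of the proof of Theorem~\ref{thm:nonex}, and we have not verified it for the conical kernel. Without it, the proof shows that a maximizer would need $\phi\in\{0,1\}$ a.e.\ together with $\langle\phi\rangle\equiv\bar\phi$.
\end{remark}

\section{Conclusions}\label{sec:con}

We have found two limits of density filtering for responsive structures with voids. For the planar lifting actuator, a conical filter of small radius $R$ improves the energy bound on the stroke by a power, but this power is exponentially small in $R^{-2}$. The hinges responsible lie in the tails of the filtered density, where they can be far smaller than $R$.

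For the blocking load, the filter does not guarantee existence under the constraint on $\int\rho\phi$. Lemma~\ref{lem:relax} restores existence without changing the optimal value, but it keeps the spurious actuation seen in the axial example. Constraining $\int\tilde\rho\tilde\phi$ instead, in the spirit of~\cite{RPV}, also restores existence, since this quantity is weak-$*$ continuous. It has the advantage of charging for the responsive material seen by the equilibrium equation.

Several questions remain. The constants $c_1$ and $c_2$ in Theorem~\ref{thm:scaling} do not match, and we have not built a three-dimensional cascade. The construction requires extremely small $\delta$, and its toggles rely on linearized kinematics. It thus describes the model rather than a practical device, and finite rotations should change the law. In Theorem~\ref{thm:nonex} the allowance $\bar V_r$ is specially chosen and of order $\rmin$. We do not know whether existence also fails for allowances such as $\bar V_r=V/4$.

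\appendix

\section{The pointwise inequality}\label{ap:ineq}

We prove Lemma~\ref{lem:ineq}. Let $M_p=\max\{4,2^p\}$ and $\psi(t)=1-(1-t)^p$. We first show that
\begin{equation}\label{eq:A1}
(1+t)^p\,\psi(t)\le M_p\,t\qquad(0<t<1).
\end{equation}
For $p=2$ this is $(1+t)^2(2-t)\le4$, which holds because the left side increases on $[0,1]$. The left side of~\eqref{eq:A1} increases with $p$, which settles $p<2$. For $p\ge2$, put $s=1-t$ and use $\log(1/y)\le(1-y)/\sqrt y$ with $y=s^p$:
\[
\partial_p\log\big[2^{-p}(1+t)^p\psi(t)\big]=\log\Big(1-\frac s2\Big)+\frac{s^p\log(1/s)}{1-s^p}\le-\frac s2+\frac{s^{p/2}}p\le0 .
\]
This reduces $p>2$ to $p=2$.

The function $\psi$ is concave with $\psi(0)=0$, so $t\psi(t)\le\psi(t^2)$. Together with~\eqref{eq:A1}, this gives, for $0\le t\le1$,
\[
(1+t)^p\big(1-(1-t)^p\big)^2\le M_p\,\psi(t^2).
\]
The same bound holds with $t$ replaced by $-t$, because $(1+t)^{-1}\ge1-t$ and hence
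\[
(1-t)^p\big((1+t)^p-1\big)^2=(1-t^2)^p(1+t)^p\big(1-(1+t)^{-p}\big)^2\le(1+t)^p\psi(t)^2 .
\]
Put $c_0=1-\vartheta_0M_p/4\in(0,1)$ and $t=1-\zeta$. Then
\[
\Psi(2-\zeta,\zeta)\le1-c_0\,\psi(t^2)\le1-c_0(\zeta-1)^2 .
\]
For $\xi\ge2-\zeta$, the lemma follows on taking for $C_*$ any Lipschitz constant of $\Psi$ on $[0,2]^2$ that is at least $1/4$. For $\xi<2-\zeta$, homogeneity in $\xi$ gives
\begin{align*}
\Psi(\xi,\zeta)=\Big(\frac{\xi}{2-\zeta}\Big)^p\Psi(2-\zeta,\zeta)
&\le\Big(1-\frac{2-\xi-\zeta}2\Big)\big(1-c_0(\zeta-1)^2\big)\\
&\le1-\frac{2-\xi-\zeta}4-\frac{c_0}2(\zeta-1)^2 .
\end{align*}
Thus the lemma holds with $c_*=c_0/2$. \qed

\end{document}
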